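\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{On the Largest Unicity Distance of Minimum-Distortion Steganography with Log-Concave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extracting attacker wants to read a hidden sequence without knowing the stego key $K$. Zhang and Li bounded from below the amount of data that this requires. Here it is bounded from above. Consider any keyed code of length $N$, linear or not, that embeds uniform messages by exactly minimizing an additive distortion, where the signed costs are i.i.d.\ with an even log-concave density. We prove that $O(N^{3/2}(H(K)+1)/\varepsilon)$ pairs of cover and stego objects suffice to extract the messages, up to one fixed relabeling, with expected error $\varepsilon$. An explicit code attains this order whenever $\varepsilon\le1/10$ and the key has between $1$ and $\varepsilon2^{\lfloor N/3\rfloor}$ bits. We also give a correlation attack on syndrome-trellis codes of fixed height and width that uses neither the cover bits nor a key search. For generalized Gaussian costs, given the magnitudes of the costs and a noisy indicator of each change, it recovers the secretly permuted code from $O(\log N)$ objects in $O(N^2\log N)$ operations.
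\end{abstract}

\section{Introduction}

An attacker who has detected a hidden message still has to extract it. The message is normally encrypted, so a wrong stego key yields a sequence that looks as random as the right one. The basic question about extracting attacks is therefore whether the stego key can be attacked separately from the cipher, and with how much data.

For LSB-type embedding, Fridrich et al.\ \cite{fgs,fgsh} showed that it can. Zhang and Li \cite{zl} posed the question for general steganographic codes, using Shannon's unicity distance \cite{sha}. They proved that the attacker needs at least about $H(K)/(N(C(D)-R_m))$ objects of length $N$. Here $C(D)-R_m$, the hiding redundancy, is the gap between hiding capacity and message rate. They also adapted Siegenthaler's correlation attack \cite{sie} to LSB replacement, and proposed attacks on other algorithms as further work. Key equivocation was studied for watermarking in \cite{cff} and for matrix embedding in \cite{reg}. A lower bound, however, does not say whether any amount of data is enough, and the bound of \cite{zl} grows without limit as the redundancy vanishes.

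Modern steganography aims at this regime of small redundancy. It assigns a real cost to each possible change and sends the cheapest word that carries the message, usually by a syndrome-trellis code (STC) with secretly permuted positions \cite{stc}. Luo et al.\ \cite{luo} recognized the submatrix of an STC experimentally. K\"ohler et al.\ \cite{kpb} observed that pairwise dependencies between changes reveal the parameters of the code. Tixier \cite{tix} reconstructed interleaved convolutional codes from noisy codewords, which an extracting attacker does not have. In lattice cryptography, Nguyen and Regev \cite{nr} showed that a deterministic rounding rule reveals its secret basis. We know of no upper bound that covers arbitrary minimum-distortion codes, and of no proved attack that recovers a secretly permuted STC in polynomial time.

This paper gives both, in explicit models. Suppose that messages are uniform, that distortion is minimized exactly, and that the signed costs are i.i.d.\ with an even log-concave density. Then for every code, whatever its redundancy,
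\[
O\bigl(N^{3/2}(H(K)+1)/\varepsilon\bigr)
\]
known-cover pairs give the attacker the extracting map, up to a relabeling of the messages and with expected error $\varepsilon$. The attack searches over stego keys only. The order is sharp in $N$, $H(K)$ and $\varepsilon$ together, in the range stated in the abstract. The main step is a stability inequality: two codes whose embedders behave almost alike must have almost the same extracting map. Its proof combines the isoperimetric inequality of Bobkov and Houdr\'e \cite{bh} with a conditional form of the argument behind the isolation lemma \cite{mvv,bv}.

For trellis codes of fixed size and generalized Gaussian costs, we then remove both the key search and the knowledge of the cover bits. The attacker knows the magnitudes of the costs, and sees each change through Gaussian noise as in \cite{zl}. We show that $O(\log N)$ objects and $O(N^2\log N)$ operations suffice, although there are $N!$ permutations.

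Sect.~II proves the upper bound and its sharpness. Sect.~III presents the correlation attack for local linear codes, and Sect.~IV applies it to STCs. Sect.~V concludes.

\section{Information-Theoretic Analysis for Minimum-Distortion Codes}

\subsection{Notations and Definitions}

The $i$th cover sample can be turned into a stego sample carrying the bit $0$ or $1$, at distortion $d_i(0)$ or $d_i(1)$. Call $\ell_i=d_i(1)-d_i(0)$ its \emph{signed cost}. Up to a constant, the distortion of a word $x\in\{0,1\}^N$ is
\[
\ell(x)=\sum_{i=1}^N\ell_ix_i .
\]
The random vector $\ell$ is a function of the cover. It has law $\mu$ and density $f$, so distinct words almost surely have distinct costs.

We call the costs \emph{regular} if the $\ell_i$ are i.i.d.\ with an even log-concave density $f_0$. Gaussian and Laplace costs are regular. So are the costs in the following model of perturbed quantization \cite{pq}. A real sample, uniform modulo $2$, is rounded to the nearest even or odd integer under squared error, and then $\ell_i$ is uniform on $[-1,1]$.

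\begin{definition}
An \emph{extracting map} is a surjection $\phi:\{0,1\}^N\to\M$. Its \emph{bins} are the sets $\phi^{-1}(m)$, and the cheapest word of a bin is its \emph{winner}. A \emph{minimum-distortion code} is a finite family $(\phi_k)_{k\in\mathcal K}$ of extracting maps onto the same set $\M$. To embed $M$ under the key $K$, the sender transmits the winner $X$ of $\phi_K^{-1}(M)$.
\end{definition}

No structure is required of the maps $\phi_k$. As in \cite{zl}, the message is uniform, and message, key and cover are independent. The key is reused, while each object has a fresh cover and message. A known-cover attacker observes pairs $(\ell,X)$. Entropy is measured in bits.

For a permutation $\pi$ of $\M$, the maps $\phi$ and $\pi\circ\phi$ give the same law of $(\ell,X)$. No attack can separate them, so we measure extraction up to such a relabeling.

\begin{definition}
Let $X$ carry $M$ under $\phi$. The \emph{extraction error} of a map $\psi:\{0,1\}^N\to\M$ is
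\[
\err(\phi,\psi)=\min_\pi P\bigl(\psi(X)\ne\pi(M)\bigr),
\]
where $\pi$ ranges over the permutations of $\M$. The \emph{unicity distance} $n_0(\varepsilon)$ is the least $n$ such that some attacker, given $n$ pairs, outputs a map $\psi$ with $\E\err(\phi_K,\psi)\le\varepsilon$.
\end{definition}

Once $\psi$ has been found, it is applied to new stego objects without their covers.

Let $W_\phi=W_\phi(\ell)$ be the set of the $|\M|$ winners of $\phi$. An extracting map $\psi$ \emph{passes} the pair $(\ell,X)$ if $X\in W_\psi$. To check this, one extracts with $\psi$, embeds the result in the cover again, and compares with $X$. The probability of failing is
\begin{equation}\label{delta}
\delta(\phi,\psi)=\frac{\E|W_\phi\setminus W_\psi|}{|\M|}
=\frac{\E|W_\psi\setminus W_\phi|}{|\M|}.
\end{equation}
This is also the total variation distance between the two laws of $(\ell,X)$.

We record one symmetry. For a word $c$ put $\ell^c_i=(-1)^{c_i}\ell_i$. Then
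\begin{equation}\label{sym}
\ell^c(x\oplus c)=\ell(x)-\ell(c).
\end{equation}
For regular costs $\ell^c$ has the same law as $\ell$. Hence the winner of a coset of a linear code is uniform on that coset.

\subsection{Embedding Determines Extraction}

We first work with a continuously differentiable density $f$, not necessarily a product, that satisfies two conditions.
\begin{itemize}
\item[(A)] $\int_E\|\nabla f\|_1\,d\ell\le\Lambda\,\mu(E)$ for every open set $E$ such that $\lambda E\subseteq E$ for all $0<\lambda\le1$.
\item[(B)] $\int g\,d\mu\le\Gamma\int\|\nabla g\|_\infty\,d\mu$ for every Lipschitz function $g:\mathbb R^N\to[0,1]$ with $\mu(g>0)\le1/2$.
\end{itemize}
Write $\nu_j(E)=\int_E|\partial_jf|\,d\ell$, so that (A) reads $\sum_j\nu_j(E)\le\Lambda\mu(E)$.

\begin{lemma}\label{move}
Let $S,E$ be Borel sets, and let $\mathbf u$ be the $j$th unit vector or its negative.
\begin{itemize}
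\item[(i)] Suppose that $S+\tau\mathbf u\subseteq E$ for all $\tau\ge0$, and that every line parallel to $\mathbf u$ meets $S$ in a set of length at most $r$. Then $\mu(S)\le r\nu_j(E)$.
\item[(ii)] Suppose that $S+\tau\mathbf u\subseteq E$ for $0\le\tau\le\eta$. Then $\mu(S)\le\mu(S+\eta\mathbf u)+\eta\nu_j(E)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We have
\[
f(\ell)\le f(\ell+t\mathbf u)+\int_0^t|\partial_jf(\ell+\tau\mathbf u)|\,d\tau .
\]
Taking $t=\eta$ and integrating over $S$ gives (ii). On almost every line parallel to $\mathbf u$ the function $f$ is integrable, so $\liminf_{t\to\infty}f(\ell+t\mathbf u)=0$. At a point of $S$ on such a line, $f$ is therefore at most the integral of $|\partial_jf|$ over the part of the line inside $E$. Integrating first along the line and then over all lines gives (i).
\end{IEEEproof}

\begin{theorem}\label{stab}
Under (A) and (B), any two extracting maps $\phi,\psi$ onto $\M$ satisfy
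\[
\err(\phi,\psi)\le(37+720\,\Gamma\Lambda)\,\delta(\phi,\psi).
\]
\end{theorem}

\begin{IEEEproof}
Put $\delta=\delta(\phi,\psi)$ and $\eta=1/(20\Lambda)$. Call $\psi(x)$ the \emph{label} of $x$. Let $T_m(\ell)$ be the set of words of $\phi^{-1}(m)$ whose cost exceeds the minimum over that bin by less than $\eta$. Define
\begin{gather*}
E_m=\{\ell:\ T_m(\ell)\text{ contains words with different labels}\},\\
p=\frac1{|\M|}\sum_m\mu(E_m).
\end{gather*}
Each $E_m$ is open, and $T_m(\lambda\ell)\supseteq T_m(\ell)$ for $0<\lambda\le1$. So (A) applies to $E_m$. We show that these near ties are rare when $\delta$ is small, and frequent when the extraction error is large.

\emph{Step 1: $p\le6\delta$.} To \emph{penalize $(j,v)$ by $\tau$}, where $v\in\{0,1\}$, means to add $(2v-1)\tau$ to $\ell_j$. Up to a constant common to all words, this raises by $\tau$ the cost of each word with $j$th bit $v$ and leaves the other costs unchanged. Discard the null set on which the costs of two distinct words differ by $0$ or $\eta$. Fix $m$, and divide $E_m$ into five cases. The \emph{contribution} of a case is its measure averaged over $m$.

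\emph{Case 1: $|T_m|\ge3$.} Choose distinct $x,x',y\in T_m$ such that the label of $y$ differs from those of both $x$ and $x'$. This is possible whether or not some label is repeated. Take $j$ with $x_j\ne x'_j$. One of $x,x'$ agrees with $y$ at $j$. So for some $v$ the vector $\ell$ lies in the set $S_{jv}$ on which $T_m$ contains a word with $j$th bit $v$, and also two differently labeled words with $j$th bit $1-v$.

Penalizing $(j,v)$ by any amount keeps these two words in $T_m$, because the minimum cannot decrease. On $S_{jv}$, the least costs in the bin with $j$th bit $0$ and with $j$th bit $1$ differ by less than $\eta$. Given the other coordinates, this confines $\ell_j$ to an interval of length $2\eta$. Lemma~\ref{move}(i) gives $\mu(S_{jv})\le2\eta\nu_j(E_m)$. Summing over $j$ and $v$, the contribution is at most $4\eta\Lambda p$.

In the remaining cases $T_m=\{x,y\}$, where $x$ is the winner. Let $z$ be the cheapest of all words that have the label of $y$. Note that $z\ne x$.

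\emph{Case 2: $z=y$.} Then $y\in W_\psi\setminus W_\phi$, and different $m$ give different $y$. By (\ref{delta}) the contribution is at most $\delta$.

\emph{Case 3: $z\ne y$, and $x_j\ne y_j=z_j$ for some $j$.} Take the least such $j$, and penalize $(j,x_j)$ by $\eta$ to get $\ell'$. Both $x$ and $y$ stay in $T_m$ during this move. Under $\ell'$, the winner of the bin is $y$, the second cheapest word is $x$, and $z$ is still the cheapest word with the label of $y$. In particular the winner lies outside $W_\psi(\ell')$.

The vector $\ell'$ determines $y$, $x$ and $z$, and hence $(j,x_j)$. So the images of the parts of this case with different $(j,x_j)$ are disjoint. Apply Lemma~\ref{move}(ii) to each part and sum. By (\ref{delta}) and (A), the contribution is at most $\delta+2\eta\Lambda p$.

\emph{Case 4: there is no $j$ as in Case 3, and $\ell(z)<\ell(y)-\eta$.} Take the least $j$ with $x_j\ne y_j$, and penalize $(j,x_j)$ by $\eta$. Again the move stays in $E_m$, and it ends with $y$ first and $x$ second in the bin. These two words determine $(j,x_j)$. The word $z$ remains cheaper than $y$, so $y\notin W_\psi(\ell')$. As before, the contribution is at most $\delta+2\eta\Lambda p$.

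\emph{Case 5: there is no $j$ as in Case 3, and $0<\ell(y)-\ell(z)<\eta$.} Now $z$ agrees with $x$ wherever $x$ and $y$ differ. Since $z\ne x$, there are $j$ and $v$ with $z_j=v$ and $x_j=y_j=1-v$. Let $S'_{jv}$ be the part of this case on which that holds. Penalizing $(j,v)$ by any amount keeps $x$ and $y$ in $T_m$.

Fix all coordinates except $\ell_j$. On $S'_{jv}$, the words $x,y$ are the two cheapest in the bin with $j$th bit $1-v$, and $z$ is the cheapest word with the label of $y$ and $j$th bit $v$. None of them depends on $\ell_j$. The difference $\ell(y)-\ell(z)$ has slope $\pm1$ in $\ell_j$, so $\ell_j$ is confined to an interval of length $\eta$. By Lemma~\ref{move}(i), the contribution is at most $2\eta\Lambda p$.

Adding the cases gives $p\le3\delta+10\eta\Lambda p=3\delta+p/2$, as required.

\emph{Step 2: each message has a dominant label.} Let $\pi_0(m)$ be the most likely label of the winner of $\phi^{-1}(m)$, and let $\varepsilon_m$ be the probability of any other label. Suppose $\varepsilon_m>0$. There is a set $J$ of labels whose probability lies in $[\varepsilon_m/3,1/2]$. Indeed, if $\varepsilon_m\le1/2$, take all labels but $\pi_0(m)$. Otherwise collect labels in decreasing order of probability until their mass is in $[1/3,2/3]$, and take this set or its complement.

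Let $G(\ell)$ be the least cost in the bin among words with label outside $J$, minus the least cost in the bin among words with label in $J$. Almost surely, $G>0$ exactly when the winner has its label in $J$. Almost everywhere $\nabla G$ is a difference of two binary words, so $\|\nabla G\|_\infty\le1$. Also $\{0<G<\eta\}\subseteq E_m$. Applying (B) to $g=\min\{1,G^+/\eta\}$ gives
\[
\frac{\varepsilon_m}{3}\le\mu(G>0)\le\int g\,d\mu+\mu(E_m)
\le\Bigl(1+\frac\Gamma\eta\Bigr)\mu(E_m).
\]
By Step 1, the average $\bar\varepsilon$ of the $\varepsilon_m$ is at most $18(1+20\Gamma\Lambda)\delta$.

\emph{Step 3: $\pi_0$ is almost a permutation.} For a given $\ell$, consider the messages $m$ whose winner lies in $W_\psi$ and has label $\pi_0(m)$. Distinct words of $W_\psi$ have distinct labels, so $\pi_0$ is injective on these messages. Their expected number is at least $(1-\bar\varepsilon-\delta)|\M|$. Hence $\pi_0$ becomes a permutation after a change on at most $(\bar\varepsilon+\delta)|\M|$ messages. Therefore $\err(\phi,\psi)\le2\bar\varepsilon+\delta$.
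\end{IEEEproof}

\begin{corollary}\label{reg}
For regular costs and any two extracting maps onto $\M$,
\[
\err(\phi,\psi)\le c_0N^{3/2}\,\delta(\phi,\psi),\qquad c_0=11000 .
\]
\end{corollary}

\begin{IEEEproof}
Both sides are continuous in $\mu$ under total variation. After convolving with a narrow Gaussian, we may assume that $f_0=e^{-V}$ is smooth and positive. Rescaling the costs changes no winner, so we may also assume $f_0(0)=1$. Then $V$ is even and convex, and $V\ge V(0)=0$.

We have $V(1/3)\le1$. Otherwise $V(t)\ge3t$ for $t\ge1/3$, and $\int_0^\infty f_0\le\frac13+\frac1{3e}<\frac12$. Convexity now gives $1\ge V'(t)(\pm\frac13-t)$, that is, $|V'(t)|\le3+3tV'(t)$. Thus
\[
\|\nabla f\|_1\le3Nf-3\langle\ell,\nabla f\rangle .
\]
A set $E$ as in (A) meets each ray from the origin in an interval $(0,r_0)$. Integration by parts along the ray gives
\[
-\int_0^{r_0}r^N\partial_rf\,dr\le N\int_0^{r_0}r^{N-1}f\,dr .
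\]
So (A) holds with $\Lambda=6N$.

Let $F_0$ be the distribution function of $f_0$, and put $I=\inf f_0/\min\{F_0,1-F_0\}$. Bobkov and Houdr\'e \cite{bh} proved that under the product measure, in every dimension, each bounded Lipschitz $g$ satisfies
\[
\E|g-\operatorname{med}g|\le(2\sqrt6/I)\,\E\|\nabla g\|_2 .
\]
A log-concave density has a nondecreasing hazard rate, so $I=2f_0(0)=2$. Hence (B) holds with $\Gamma=\sqrt{6N}$. Finally, $37+4320\sqrt6<11000$.
\end{IEEEproof}

\subsection{The Largest Unicity Distance}

\begin{theorem}\label{upper}
Every minimum-distortion code with regular costs satisfies, for every $\varepsilon>0$,
\[
n_0(\varepsilon)\le\left\lceil\frac{c_0N^{3/2}(H(K)+1)}{\varepsilon}\right\rceil .
\]
\end{theorem}

\begin{IEEEproof}
We use the standard Occam argument \cite{occ}. List the keys in order of decreasing probability, and let $\widehat K$ be the first one that passes all $n$ pairs. The true key $k$ passes, and its rank $r$ is at most $1/P(K=k)$. A key $k'$ passes with probability at most $e^{-n\delta(\phi_k,\phi_{k'})}$. Hence
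\[
P\bigl(\delta(\phi_k,\phi_{\widehat K})>t\mid K=k\bigr)\le\min\{1,re^{-nt}\}.
\]
The integral of the right side over $t>0$ is $(1+\ln r)/n$. Averaging over $k$ gives $\E\,\delta(\phi_K,\phi_{\widehat K})\le(1+H(K))/n$. Now apply Corollary~\ref{reg}.
\end{IEEEproof}

This attack runs the embedder at most $n|\mathcal K|$ times and never guesses an encryption key. The next theorem shows that the order of its data requirement cannot be improved.

\begin{theorem}\label{lower}
Let $t=\lfloor N/3\rfloor$ and $0<\varepsilon\le1/10$, and let $\kappa$ be an integer with $1\le\kappa\le\varepsilon2^t$. There is a minimum-distortion code with a uniform key of $\kappa$ bits such that, for all regular costs,
\[
n_0(\varepsilon)>\frac{t^{3/2}\kappa}{50\,\varepsilon}.
\]
\end{theorem}

\begin{IEEEproof}
Write a word as $(u,v,z)$, where $u$ and $v$ have $t$ bits each. Choose disjoint sets $Z_1,\dots,Z_\kappa$ of values of $z$, each of size $\lceil9\varepsilon2^{N-2t}/\kappa\rceil$. Together they contain a fraction $\beta\in[9\varepsilon,10\varepsilon]$ of all values. Put $g_k(z)=k_i$ on $Z_i$, and $g_k(z)=0$ elsewhere. Define
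\[
\phi_k(u,v,z)=\bigl(s,\ z,\ v_1\oplus\dots\oplus v_t\oplus g_k(z)u_1\bigr),
\]
where $s=(u_1\oplus u_2,\dots,u_1\oplus u_t)$.

The message fixes $u$ up to complementation. Let $Y_1$ be the absolute cost difference of the two choices. It is distributed as the absolute value of a sum of $t$ signed costs. Let $Y_2$ be the least $|\ell_i|$ in the block $v$. This is the absolute cost difference between the cheapest even and the cheapest odd $v$. The variables $Y_1$, $Y_2$ and $z$ are independent.

If $Y_1>Y_2$, then $(u,v,z)$ is a winner exactly when $u$ is cheaper than its complement and $v$ is the cheapest word of its parity. This condition does not involve the key. Say that a pair \emph{touches} $i$ if $z\in Z_i$ and $Y_1\le Y_2$. The likelihood of a pair depends on $k_i$ only if it touches $i$. So, given the data, every untouched key bit is uniform.

Rescale so that $f_0(0)=1$. If $Y$ has an even log-concave density with maximum $h$, the monotonicity of the hazard rate gives $P(|Y|>r)\le e^{-2hr}$, and hence $\operatorname{Var}Y\le1/(2h^2)$. The first inequality gives $P(Y_2>r)\le e^{-2tr}$ and $\E Y_2\le1/(2t)$. Since $f_0\le1$, each cost has variance at least $1/12$. By the second inequality, the density of a sum of $t$ costs is at most $\sqrt{6/t}$. Therefore
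\[
P(Y_1\le Y_2)\le2\sqrt{6/t}\;\E Y_2\le\sqrt6\,t^{-3/2}.
\]
If $n\le t^{3/2}\kappa/(50\varepsilon)$, a given $i$ is touched with probability at most $n\sqrt6\,t^{-3/2}\beta/\kappa<1/2$.

Now fix a map $\psi$ and a value of $(s,z)$. The corresponding words form four cells, indexed by $u_1$ and the parity $q$ of $v$. By (\ref{sym}), $X$ is uniform on the union of these cells. If $g_k(z)=\gamma$, the last message bit is $q\oplus\gamma u_1$. Let $r_\gamma$ be the least conditional probability that $\psi(X)\ne\pi_\gamma(q\oplus\gamma u_1)$, over injections $\pi_\gamma:\{0,1\}\to\M$. For each $q$, the value $\pi_0(q)$ differs from $\pi_1(q\oplus u_1)$ for at least one $u_1$. So the two targets differ on at least two cells, and $r_0+r_1\ge1/2$.

The extraction error is at least the average of $r_{g_K(z)}$ over $(s,z)$. Given the data, each untouched $i$ therefore adds at least $\beta/(4\kappa)$ to its expectation. Thus $\E\err(\phi_K,\psi)\ge\beta/8>\varepsilon$.
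\end{IEEEproof}

The same code shows that exact minimization cannot be dropped from Theorem~\ref{upper}. Let the sender always choose the cheaper $u$, and then the cheapest admissible $v$. The expected distortion rises by at most $\E[Y_2;\,Y_1\le Y_2]=O(N^{-5/2})$, and the pairs become independent of the key.

Corollary~\ref{reg} also limits how small the redundancy can be. The denominator in the bound of \cite{zl} comes from an upper estimate of the entropy of the stego object given the cover, minus $H(M)$. In our setting $P(X=x\mid\ell)=P(x\in W_{\phi_{K'}}\mid\ell)/|\M|$, where $K'$ is an independent copy of $K$. Since $-\log_2r\ge1-r$,
\[
H(X\mid\ell)-H(M)\ge\E\,\delta(\phi_K,\phi_{K'})
\ge\frac{\E\err(\phi_K,\phi_{K'})}{c_0N^{3/2}} .
\]
So, for regular costs, this quantity can be much smaller than $N^{-3/2}$ only if a guessed key already extracts well.

\subsection{The Analysis for Matrix Embedding}

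Let $\phi_k(x)=H_kx$, where each $H_k$ is a binary $L\times N$ matrix of rank $L$. Knowing $\ker H_K$ gives every message exactly, up to one invertible linear map. Call a key $k$ \emph{spurious} if it passes all the observed pairs although $\ker H_k\ne\ker H_K$.

\begin{corollary}\label{lin}
For regular costs and any messages independent of the covers, the expected number of spurious keys after $n$ pairs satisfies
\[
\overline S_n\le|\mathcal K|\exp\Bigl(-\frac{n}{2c_0N^{3/2}}\Bigr).
\]
\end{corollary}

\begin{IEEEproof}
Given $K$ and $M$, the word $X$ is uniform on a coset of $\ker H_K$. If the kernels differ, $H_kX$ is uniform on a coset of the nonzero space $H_k(\ker H_K)$. So $\err(\phi_K,\phi_k)\ge1/2$, and Corollary~\ref{reg} gives $\delta(\phi_K,\phi_k)\ge1/(2c_0N^{3/2})$. By (\ref{sym}), the probability of passing is the same for every message. Given the key and the messages, the pairs are independent. Sum over $k$.
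\end{IEEEproof}

There are at most $2^{N^2}$ matrices. So $O(N^{7/2})$ pairs identify any linear code of known dimension with high probability.

Some condition on the costs is necessary here. Under plain Hamming distortion $\ell_i=\pm1$. Every Hamming code then changes one position or none, each outcome with probability $1/(N+1)$, and the pairs say nothing about which Hamming code is used.

\section{Extracting Attack on Local Linear Codes}

The preceding attack needs the covers and tries every key. We now show that both requirements can be removed when the code has a small trellis.

\subsection{A Model of the Code and the Observations}

\begin{definition}
A linear code $C\subseteq\{0,1\}^N$ is \emph{$b$-local} if, in some ordering of the positions, both $C$ and $C^\perp$ are spanned by words each supported within $b$ consecutive positions. We call these words the \emph{generators} and the \emph{checks}.
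\end{definition}

The sender uses minimum-distortion matrix embedding with a $b$-local kernel $C$. The attacker knows $b$, but not the ordering, the generators or the checks. The signed costs are i.i.d.\ with generalized Gaussian density $f_0(t)\propto\exp(-|t|^a)$, for a known $a\ge1$.

Let $y_i=\mathbf 1\{\ell_i<0\}$ be the cover bit, $\rho_i=|\ell_i|$ the cost of changing it, and $e=X\oplus y$ the pattern of changes. For each object the attacker observes $\rho$ and
\begin{equation}\label{obs}
w_i=e_i+\sigma\zeta_i,\qquad1\le i\le N,
\end{equation}
where the $\zeta_i$ are standard normal variables, independent of each other and of everything else. Equation (\ref{obs}) is the model of the filtered stego image in \cite{zl}. Knowledge of $\rho$ is an additional assumption. The attack is stego-only to the extent that $\rho$ can be computed from the stego object.

By (\ref{sym}), the law of $(\rho,e)$ does not depend on the message. We may therefore take $X$ to be the cheapest word of $C$. In the proofs, positions are numbered in the secret ordering. The constants $c_1,c_2,c_3>0$, and those implied by $O(\cdot)$ in the lemmas, depend only on $a$ and $b$.

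A set of positions is \emph{dependent} if it contains the support of a nonzero codeword. A minimal dependent set is a \emph{circuit}, and its indicator is a codeword. The support of every codeword is a disjoint union of circuits. Hence the circuits of size at most $b$ span $C$.

For $1\le|S|\le b$, let $B$ be the set of positions at distance $1$ to $b$ from $S$, and let $F$ be the set at distance $b+1$ to $2b$. Each has at most $2b^2$ elements. With $\theta=1/(3b^2)$, define the event
\[
\Omega_S=\{\ell_i>2\text{ on }B,\quad|\ell_i|<\theta\text{ on }S\cup F\}.
\]
Its probability is at least a positive constant depending only on $a,b$.

\begin{lemma}\label{barrier}
On $\Omega_S$ the cheapest codeword vanishes on $B$, even after each cost is multiplied by a factor in $[3/4,5/4]$. Moreover, if a codeword vanishes on $B$, its restriction to $S$ (extended by zeros) is a codeword.
\end{lemma}

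\begin{IEEEproof}
Write a codeword as a sum of generators, and delete those that meet $S\cup B$. The new codeword vanishes on $S\cup B$ and is unchanged outside $S\cup B\cup F$. If the old one was nonzero on $B$, the cost falls by at least $\frac32-\frac54>0$. For the second claim, every check that meets $S$ is supported in $S\cup B$. So the restriction satisfies all the checks.
\end{IEEEproof}

\begin{lemma}\label{test}
Let $1\le|S|\le b$ and $q_S=\E\prod_{i\in S}w_i$. Then $q_S=0$ if $S$ is dependent, and $q_S\ge c_1$ otherwise.
\end{lemma}

\begin{IEEEproof}
By (\ref{obs}), $q_S$ is the probability that all positions of $S$ are changed. If the changed positions contained the support of a nonzero codeword, adding that codeword to $X$ would lower the distortion. This proves the first claim. If $S$ is not dependent, Lemma~\ref{barrier} shows that $X$ vanishes on $S$ whenever $\Omega_S$ holds. If in addition $\ell_i<0$ on $S$, all of $S$ is changed. So $q_S\ge2^{-b}P(\Omega_S)$.
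\end{IEEEproof}

Testing all sets of size at most $b$ would already find $C$, but there are about $N^b$ of them. To avoid this, we first find out which positions are close in the secret ordering.

\subsection{Pairwise Advantage}

A high cost at one position can push changes onto its neighbors. Put $\xi(r)=ar^a-1$, so that $\E\,\xi(\rho_i)=0$. For $i\ne j$ define the \emph{pairwise advantage}
\[
\Delta_{ij}=\E[\xi(\rho_i)\rho_jw_j]=\E[\xi(\rho_i)\rho_je_j].
\]
We do not claim that $\Delta_{ij}\ne0$ for each pair of neighbors. Instead we use the fact that these numbers are the second derivatives of a concave function.

Let $D(\ell)=\min_{c\in C}\ell(c)-\ell(y)=\sum_j\rho_je_j$. For $s\in(0,\infty)^N$, let $s\ell$ be the coordinatewise product, and put $\Phi(s)=\E D(s\ell)$. Scaling does not change $y$, so $D(s\ell)$ is concave and homogeneous of degree one in $s$. The formula
\[
\Phi(s)=\int D(\ell)\prod_i s_i^{-1}f_0(\ell_i/s_i)\,d\ell
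\]
shows that $\Phi$ is smooth. Ties have probability zero, so dominated convergence gives $\partial_j\Phi(s)=\E[\rho_je_j(s\ell)]$. For $i\ne j$, differentiate this in $s_i$ through the scaled density, whose logarithmic derivative at $s_i=1$ is $\xi(\rho_i)$. We obtain
\[
\partial_i\partial_j\Phi(\mathbf1)=\Delta_{ij}.
\]
In particular $\Delta_{ij}=\Delta_{ji}$. By homogeneity the rows of the Hessian sum to zero. Thus for every $v\in\mathbb R^N$,
\begin{equation}\label{form}
Q(v):=-v^{\mathsf T}\nabla^2\Phi(\mathbf1)v=\sum_{i<j}\Delta_{ij}(v_i-v_j)^2 .
\end{equation}

\begin{lemma}\label{adv}
\begin{itemize}
\item[(i)] $|\Delta_{ij}|\le c_2\exp(-|i-j|/c_2)$ for all $i\ne j$.
\item[(ii)] If $i\ne j$ belong to a circuit of size at most $b$, then $Q(v)\ge c_3(v_i-v_j)^2$ for all $v$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(i) Let $i<j$. Place $\lfloor(j-i-1)/(4b+1)\rfloor$ disjoint intervals $[r-2b,r+2b]$ strictly between $i$ and $j$. Let $\Omega$ be the union of the corresponding events $\Omega_{\{r\}}$, which are independent.

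On $\Omega_{\{r\}}$ the word $X$ vanishes at $r+1,\dots,r+b$. No check meets both sides of this run. So the codewords that vanish on it form the direct sum of a left code and a right code, and $X_j$ is determined by the costs on the right. Hence $\rho_je_j\mathbf1_\Omega$ does not depend on $\ell_i$, and it contributes nothing to $\Delta_{ij}$. The event $\Omega$ is independent of $(\ell_i,\ell_j)$, so
\[
|\Delta_{ij}|\le\E|\xi(\rho_i)|\;\E\rho_j\;(1-P(\Omega)).
\]
The last factor decays exponentially in $j-i$.

(ii) Let $S$ be the circuit. The quantity $Q(v)$ is the limit, as $\tau\downarrow0$, of
\[
\tau^{-2}\,\E\bigl[2D(\ell)-D((\mathbf1+\tau v)\ell)-D((\mathbf1-\tau v)\ell)\bigr].
\]
The bracket is nonnegative by concavity, so we may restrict the expectation to $\Omega_S$. There, by Lemma~\ref{barrier}, for $s\in[3/4,5/4]^N$ the minimum is taken over the direct sum of $\{0,\mathbf1_S\}$ and the codewords vanishing on $S\cup B$. So $D(s\ell)$ equals $\min\{0,\sum_{u\in S}s_u\ell_u\}$ plus a concave function of $s$. For small $\tau$ the bracket is therefore at least $(\tau|Z|-|Y|)^+$, where
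\[
Y=\sum_{u\in S}\ell_u,\qquad Z=\sum_{u\in S}v_u\ell_u .
\]
The conditions of $\Omega_S$ on $B\cup F$ are independent of the costs on $S$. Their probability is at least a constant $c'>0$ depending only on $a,b$.

Restrict further to the event $A$ that $|\ell_u|<\theta/b$ for all $u\in S\setminus\{j\}$. Replace the variable $\ell_j$ by $r=Y/\tau$. Then
\[
Z=Z_0+\tau rv_j,\qquad Z_0=\sum_{u\in S\setminus\{j\}}(v_u-v_j)\ell_u .
\]
For fixed $r$ and small $\tau$ we have $|\ell_j|<\theta$, and hence $f_0(\ell_j)\ge f_0(\theta)$. Since $\int(|Z_0|-|r|)^+dr=Z_0^2$, Fatou's lemma gives
\[
Q(v)\ge c'f_0(\theta)\,\E[Z_0^2\mathbf1_A].
\]
The cross terms in $Z_0^2$ have mean zero by symmetry. Keeping only the term $u=i$ proves (ii).
\end{IEEEproof}

\begin{lemma}\label{graph}
There is an integer $R=R(a,b)$ with the following property. Let $\mathcal G$ be a graph on the positions that contains every pair with $|\Delta_{ij}|\ge3R^{-2}$ and no pair with $|\Delta_{ij}|<R^{-2}$. Then each ball of radius $R$ in $\mathcal G$ has $O(R\log R)$ vertices, and each circuit of size at most $b$ lies in such a ball.
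\end{lemma}

\begin{IEEEproof}
Let $R\ge2$; the implied constants below do not depend on $R$. By Lemma~\ref{adv}(i), an edge joins positions at distance $O(\log R)$ in the secret ordering. This gives the bound on balls.

Suppose that $i,j$ lie in a circuit of size at most $b$ and have graph distance at least $R$, possibly infinite. Put
\[
v_u=\max\{0,\ R-\operatorname{dist}_{\mathcal G}(i,u)\}.
\]
Lemma~\ref{adv}(ii) gives $Q(v)\ge c_3R^2$.

On the other hand, every nonzero term of (\ref{form}) involves one of the $O(R\log R)$ positions $u$ with $v_u>0$. Fix such a $u$. Along an edge $v$ changes by at most $1$, so the edges at $u$ contribute at most $\sum_{u'\ne u}|\Delta_{uu'}|=O(1)$. The other pairs at $u$ contribute at most
\[
R^2\sum_{u'\ne u}\min\bigl\{3R^{-2},\ c_2\exp(-|u-u'|/c_2)\bigr\}=O(\log R).
\]
Thus $c_3R^2\le O(R\log^2R)$, which is false once $R$ is large enough.
\end{IEEEproof}

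\subsection{Correlation Attack}

Each expectation is estimated by the usual median of means. The $n$ objects are split into groups of a constant size depending on $a,b,\sigma$, and the estimate is the median of the group averages.

\medskip
\emph{\textbf{Algorithm -- Correlation Attack on a Local Code}}
\begin{description}
\item[Step 1] \ For all $i<j$, estimate $\Delta_{ij}$ from the values of $\xi(\rho_i)\rho_jw_j$. Join $i$ and $j$ in $\mathcal G$ if the estimate has absolute value at least $2R^{-2}$.
\item[Step 2] \ For each ball of radius $R$ in $\mathcal G$, and each subset $S$ of it with $1\le|S|\le b$, estimate $q_S$ from the values of $\prod_{i\in S}w_i$. Mark $S$ if the estimate is below $c_1/2$.
\item[Step 3] \ Output the indicators of the marked sets that have no marked proper subset.
\end{description}
\medskip

\begin{theorem}\label{fast}
Fix $a\ge1$, $b$ and $\sigma$. There is a constant $c=c(a,b,\sigma)$ such that the following holds in the model of Sect.~III-A. Let $C$ be any $b$-local code, let the messages be arbitrary but independent of the covers, and let $0<\alpha\le1/2$. From $n=\lceil c\ln(N/\alpha)\rceil$ objects, with probability at least $1-\alpha$, the algorithm outputs a spanning set of $C$ within $O(nN^2)$ arithmetic operations.

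For $b\ge2$ and even $N$, any attack that identifies every $b$-local code with probability at least $1/2$ needs $\Omega(\log N)$ objects, even if it knows the covers.
\end{theorem}

\begin{IEEEproof}
The variances of all the statistics are bounded in terms of $a,b,\sigma$. By Chebyshev's inequality, for a suitable group size each group average has error below $\min\{R^{-2},c_1/2\}$ with probability at least $3/4$. By Hoeffding's inequality, the median misses this accuracy with probability $\exp(-\Omega(n))$. Take a union bound over all pairs and all sets of size at most $b$, whether or not the algorithm examines them. For large $c$, all estimates are accurate with probability at least $1-\alpha$.

In that event $\mathcal G$ satisfies Lemma~\ref{graph}. By Lemma~\ref{test}, an examined set is marked exactly when it is dependent. All nonempty subsets of an examined set are examined too. So the output consists of exactly the circuits of size at most $b$, and these span $C$. Step 1 takes $O(nN^2)$ operations. The balls have bounded size, so Steps 2 and 3 take $O(nN)$.

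For the lower bound, let $C$ be spanned by the pairs of a uniformly random perfect matching. This code is $2$-local and has entropy $\Omega(N\log N)$. The covers and the noise are independent of $C$, and each stego word has $N$ bits. So $n$ objects give at most $nN$ bits of information about $C$, and Fano's inequality gives $n=\Omega(\log N)$.
\end{IEEEproof}

\section{Extracting Attack on Syndrome-Trellis Codes}

An STC of height $h$ and width $\omega$ \cite{stc} embeds $L$ bits in $N=\omega L$ positions. Its parity-check matrix consists of $L$ copies of an $h\times\omega$ submatrix $\widehat H$, placed side by side. Each copy lies one row below the previous one, and the matrix is cropped to $L$ rows. The key may choose $\widehat H$ and any permutation of the $N$ columns. We assume that the first row of $\widehat H$ is nonzero, which is needed for every message to be embeddable.

\begin{corollary}
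Fix $h$, $\omega$, $a$ and $\sigma$. In the model of Sect.~III-A, the kernel of an STC with unknown submatrix and unknown permutation is recovered from $O(\log N)$ objects in $O(N^2\log N)$ operations, with probability at least $1-1/N$.
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{fast}, it suffices to show that the kernel is $h\omega$-local. In the unpermuted ordering, each row of the matrix lies within $h$ consecutive blocks of $\omega$ positions. These rows are the checks.

To find generators, regard the columns of $\widehat H$ as polynomials $p_1,\dots,p_\omega\in\mathbb F_2[T]$ of degree less than $h$. Let $\mathcal R=\mathbb F_2[T]/(T^L)$. Regard a word as $x=(x_1,\dots,x_\omega)\in\mathcal R^\omega$, where the coefficient of $T^r$ in $x_i$ is the bit at position $r\omega+i$. Its syndrome is $\sum_ip_ix_i$.

Some $p_i$ has constant term $1$, so $g=\gcd(p_1,\dots,p_\omega)$ is a unit of $\mathcal R$. Put $q_i=p_i/g$, and choose polynomials $u_i$ with $\sum_iu_iq_i=1$. Let $\mathbf b_1,\dots,\mathbf b_\omega$ be the standard basis of $\mathcal R^\omega$. A codeword satisfies $\sum_iq_ix_i=0$, and therefore
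\[
x=\sum_{i,j}x_iu_j\,(q_j\mathbf b_i-q_i\mathbf b_j).
\]
So the kernel is spanned over $\mathbb F_2$ by the codewords $T^r(q_j\mathbf b_i-q_i\mathbf b_j)$. Each of them lies within $h$ consecutive blocks.
\end{IEEEproof}

Any parity-check matrix of the recovered code then extracts all past and future messages, up to one invertible linear map. The constants in our proof grow very quickly with $h\omega$. We report no experiments, and do not claim that the attack is practical at the heights used in practice.

\section{Conclusion}

Under regular costs, a sender who minimizes distortion exactly discloses the extracting map, up to relabeling, to an attacker who knows enough covers. This holds however the code is designed and however small its hiding redundancy is. In the range of Theorem~\ref{lower}, the largest possible unicity distance is $\Theta(N^{3/2}H(K)/\varepsilon)$. For syndrome-trellis codes of fixed size, in the model of Sect.~III-A, a secret permutation protects only logarithmically many objects, and the attack runs in nearly quadratic time.

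Three questions remain. One is the largest unicity distance among linear codes, since the code of Theorem~\ref{lower} is nonlinear. Another is whether the constants of the correlation attack can be made polynomial in the number of trellis states. The third is how much data an attacker without the covers needs against codes that are not local.

\end{document}
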